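# Tail Exponents of Structured Least Squares With Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structured least squares with bounded data uncertainties (SLS-BDU) limits the correction applied to the data in order to avoid the very large errors of structured total least squares (STLS). We determine how much of the error tail this removes for real overdetermined systems with Gaussian errors. Two models are treated: regression with a Toeplitz, Hankel or unstructured matrix and independent measurement noise, and Hankel linear prediction. For every fixed ellipsoidal bound, the probability that the estimate exceeds $t$ in norm has exact order $t^{-1}$ for STLS and $t^{-3}$ for the minimum norm SLS-BDU solution. The latter therefore has finite mean-squared error but no third moment, whatever the dimensions, the conditioning and the size of the bound. The shape of the bound is decisive. In the regression model, every polyhedral bound, including the box, gives infinite mean-squared error for every choice of minimizer.**

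***Index Terms*—Bounded data uncertainties, errors-in-variables, heavy tails, linear prediction, mean-squared error, structured total least squares.**

## I. Introduction

Deconvolution, system identification and linear prediction lead to overdetermined equations $Ax\approx y$ in which both $A$ and $y$ are noisy and $A$ has a known structure. Total least squares [2] and its structured version, STLS [3], [4], apply the smallest correction that makes the equations consistent. The corrected matrix can be almost singular, and the estimate is then very large.

Pilanci, Arikan and Pinar [1] proposed the SLS-BDU estimator as a remedy. It minimizes the residual over all structured corrections of norm at most $\rho$. Their histograms show heavy-tailed errors for STLS and more concentrated errors for SLS-BDU. Their bound on the mean-squared error (MSE), however, assumes that no admissible correction makes the matrix singular. Under Gaussian errors this fails with positive probability for every $\rho>0$. It is therefore natural to ask whether the bound removes the heavy tail, and even whether the MSE is finite.

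In this paper, we show that a power tail remains and find its exponent. The results concern real Gaussian data and structures that satisfy two rank conditions, both valid for Toeplitz, Hankel and unstructured matrices. Ties are broken by minimum norm. The main step is a comparison theorem: a smooth bound improves the STLS tail by at least a factor $t^{-2}$, and an arbitrary norm bound by at least $t^{-1}$. For ellipsoidal bounds this gives the exact exponent three. For polyhedral bounds in the regression model, the tail is at least of order $t^{-2}$, so the MSE is infinite.

Section II reviews earlier work. Section III states the results, and Section IV illustrates them on small systems. Sections V and VI establish the upper and lower bounds, with two longer proofs placed in the appendices.

## II. Review of Existing Approaches

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\dagger$ for the pseudoinverse, $(\cdot)_+$ for the positive part, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. They depend on the model, the norm and $\rho$, but not on the realized data or on $t$ and $\eta$. The notation $f\asymp g$ means that $cg\le f\le Cg$ for large $t$.

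### A. Estimators With Bounded Corrections

The unstructured best-case problem was solved by Chandrasekaran, Golub, Gu and Sayed [5]. When the residual can be reduced to zero, the minimizer is generally not unique, and the minimum norm solution was studied in [6]. We use the same rule. The structured problem is due to [1], where it is also shown that singular Toeplitz and Hankel matrices lie arbitrarily close to consistent systems. The rank condition behind that observation is our main assumption.

### B. Moments of Errors-in-Variables Estimators

Anderson [7] showed that the orthogonal regression slope has no mean. Related results are known for adjusted least squares [8] and for circle fitting [9]. Our lower bound for STLS follows the idea of [9] that the reciprocal of a large estimate passes smoothly through zero.

With unstructured i.i.d. Gaussian errors, ordinary least squares is the canonical form of two-stage least squares, whose integer moments exist up to order $m-n$ for an $m\times n$ system [10]. Fuller [11] modified the limited information maximum likelihood estimator so that it has moments. The PULSE estimator [12] minimizes a loss over the acceptance region of a test, and its authors note that finiteness of its second moment is unproved. These results concern other estimators. We are not aware of an earlier tail exponent for the bounded problem, even without structure.

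## III. Tail Exponents of the SLS-BDU Estimate

### A. The Data Models

Let $m>n\ge1$ and $Z=[A\;\,y]\in\mathbb R^{m\times(n+1)}$. The structure is given by linearly independent matrices $Z_i=[A_i\;\,y_i]$, $i=1,\dots,p$, and

$$A(\alpha)=A+\sum_i\alpha_iA_i,\qquad y(\alpha)=y+\sum_i\alpha_iy_i .$$

The data $Z$ have a nondegenerate Gaussian distribution on a linear space $\mathcal D$ that contains the $Z_i$. We consider two instances.

*1) Regression Model:* As in [1],

$$A=A_0+\sum_i\theta_iA_i,\qquad y=A_0x_0+\sum_i\theta_iy_i+w .$$

Here $\theta$ and $w$ are independent nondegenerate Gaussian vectors, and $A_0$ belongs to $\mathcal A=\operatorname{span}\{A_i\}$. Thus $\mathcal D=\mathcal A\times\mathbb R^m$.

*2) Linear Prediction Model:* $Z$ is the Hankel matrix formed from $m+n$ samples of a real signal in nondegenerate Gaussian noise. The $Z_i$ are the standard basis of the space $\mathcal D$ of Hankel matrices.

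*Assumption 1:* For every $v\ne0$, the vectors $A_1v,\dots,A_pv$ span $\mathbb R^m$.

*Assumption 2:* $\mathcal D$ contains a matrix $[M\;\,y^\circ]$ with $\operatorname{Rank}M=n-1$ and $y^\circ\notin\operatorname{Range}M$.

Assumption 1 is the condition used in the proof of [1, Theorem 5.3], and is known as transitivity [13]. It holds for Toeplitz and Hankel matrices because convolution with a nonzero sequence is injective. The Hankel matrix with ones on the antidiagonal $i+j=m+2$ and zeros elsewhere verifies Assumption 2, and reversing its rows covers the Toeplitz case. Hence both assumptions hold in the linear prediction model, and in the regression model with Toeplitz, Hankel or unstructured $A$.

### B. The Estimators

Let $\|\cdot\|_B$ be a norm on $\mathbb R^p$ with unit ball $B$. We call it

- *ellipsoidal* if $\|\alpha\|_B=\|W\alpha\|$ with $W$ invertible;
- *smooth* if $\|\cdot\|_B^2$ has a Lipschitz gradient, as for weighted $\ell_q$ norms with $2\le q<\infty$;
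- *polyhedral* if $B$ is a polytope.

Fix $\rho>0$. The SLS-BDU estimate $\hat x$ is a global minimizer of

$$J(x)=\min_{\|\alpha\|_B\le\rho}\|A(\alpha)x-y(\alpha)\|$$

that has the smallest Euclidean norm among the minimizers. Under Assumption 1 it exists almost surely, as shown in Section V.

To describe large solutions, we write $x=v/s$. For $(v,s)\neq0$ define

$$h(v,s)=\min\{\|\alpha\|_B:\ A(\alpha)v=s\,y(\alpha)\},\qquad \mu=\min_{(v,s)\ne0}h(v,s),$$

with $\min\emptyset=\infty$. The function $h$ is lower semicontinuous and invariant under scaling of $(v,s)$, so $\mu$ is attained. A minimizing pair is called an *STLS point*. If $s\neq0$, then $v/s$ is an STLS solution. We denote a smallest such solution by $x_{\rm STLS}$, and put $\|x_{\rm STLS}\|=\infty$ if there is none.

Multiplying $Z$ by $r>0$ multiplies $\mu$ by $r$ and leaves the STLS points unchanged. Also, $J(x)=0$ if and only if $h(x,1)\le\rho$.

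### C. Tail Comparison of SLS-BDU and STLS

*Theorem 3.1:* Under Assumption 1, there is a constant $\kappa$ such that, for all large $t$,

$$P(\|\hat x\|>t)\le C\,t^{-e}\,P(\|x_{\rm STLS}\|\ge t/\kappa). \tag{1}$$

Here $e=1$ for an arbitrary norm and $e=2$ for a smooth norm.

*Theorem 3.2:* Consider either model under Assumptions 1 and 2, with an ellipsoidal norm. Then, for every $\rho>0$,

$$P(\|x_{\rm STLS}\|>t)\asymp t^{-1},\qquad P(\|\hat x\|>t)\asymp t^{-3}. \tag{2}$$

In the regression model, both upper bounds hold for every smooth norm under Assumption 1 alone.

*Theorem 3.3:* Consider the regression model under Assumptions 1 and 2, with a polyhedral norm. Then, for every $\rho>0$ and all large $t$,

$$P(\|\hat x\|>t)\ge c\,t^{-2}. \tag{3}$$

If $A$ is unstructured and all $y_i=0$, then $P(\|\hat x\|>t)\le Ct^{-2}$ for every norm, so (3) is sharp in that case.

*Remark 1:* In the setting of (2), $E\|\hat x\|^r$ is finite exactly for $0\le r<3$. The MSE is finite, while the squared error has infinite variance. In the setting of (3), the MSE is infinite. Since $\hat x$ is the smallest minimizer, its lower bounds apply to every other minimizer as well.

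*Remark 2:* The cubic tail is not caused by ties. Its lower bound is proved on the event of a positive residual, which is the regime considered in [1]. The upper bound does depend on the rule for ties. Returning the STLS solution whenever $\mu<\rho$ also minimizes $J$, but gives an infinite mean by Proposition 6.1.

## IV. Analysis of the Tails in Illustrative Examples

In this section all $y_i$ are zero.

### A. The Euclidean Ball

Let $A$ be a single unstructured column. Put $r=\|A\|$, $u=A^Ty/r$, $q=(\|y\|^2-u^2)^{1/2}$ and $\delta=r^2-\rho^2$. Then $J(x)=(\|Ax-y\|-\rho|x|)_+$, and a direct calculation gives

$$|x_{\rm STLS}|=\frac{\|y\|^2}{r|u|},\qquad 
|\hat x|=\begin{cases}\dfrac{\|y\|^2}{r|u|+\sqrt{\rho^2u^2-\delta q^2}},&\delta q^2\le\rho^2u^2,\\[3mm] \dfrac{|u|+\rho q/\sqrt\delta}{r},&\text{otherwise.}\end{cases}$$

For $r$ and $q$ of order one, STLS reaches size $t$ after a single coincidence, $u=O(1/t)$. SLS-BDU needs a second one, $\delta=O(1/t^2)$. In other words, the admissible set must almost exactly touch the singular matrix. The two coincidences account for the exponent $1+2=3$.

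### B. The Box

Let $m=2$, $n=1$ and $\|\alpha\|_\infty\le\rho$. Suppose that $A=(\rho-\delta_1,\rho-\delta_2)^T$ with $0<\delta_j<\eta$ and $\eta$ small, and that $y_1\ge1$ and $y_2\le-1$. The origin is interior to the admissible set, so the minimum residual is zero. An exact solution requires one corrected entry to be negative, and that entry has magnitude below $\eta$. Hence $|\hat x|>1/\eta$ on an event of probability at least $c\eta^2$. The corner of the box is responsible for this heavier tail.

### C. A Structure That Violates Assumption 1

Take a Euclidean bound and

$$A=\begin{bmatrix}\beta_1&0\\0&\beta_1\\0&\beta_2\end{bmatrix}.$$

Suppose that $|\beta_1|<\rho/2$, $\beta_2\in[2\rho,3\rho]$, $y_1,y_3\in[1,2]$ and $0<y_2<\eta<1/6$. Replacing $\beta_1$ by $\beta_2y_2/y_3$ is admissible and makes the system consistent. Every admissible consistent system has $0<\beta_1'=\beta_2'y_2/y_3\le4\rho\eta$, and hence $x_1\ge1/(4\rho\eta)$. This event has probability at least $c\eta$, so $E\|\hat x\|=\infty$. Thus Assumption 1 cannot be dropped.

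## V. Upper Bounds on the Tails

### A. The Residual of a Large Solution

Let $U(v,s)=[A_1v-sy_1,\ \dots,\ A_pv-sy_p]$, so that

$$A(\alpha)v-s\,y(\alpha)=Av-sy+U(v,s)\alpha .$$

By Assumption 1 and compactness, there are constants $0<a\le b$ and $0<s_0\le1$ with the following two properties. For all $(v,s)$,

$$\|U(v,s)\alpha\|\le b\,\|(v,s)\|\,\|\alpha\|_B .$$

If $v\neq0$ and $|s|\le s_0\|v\|$, then $U(v,s)$ has full row rank and

$$a\,\|(v,s)\|\,\|U(v,s)^\dagger r\|_B\le\|r\|\quad\text{for all } r\in\mathbb R^m.$$

*Lemma 5.1:* We have

$$J(x)\le b\langle x\rangle\,(h(x,1)-\rho)_+\quad\text{for all }x, \tag{4}$$

$$J(x)\ge a\langle x\rangle\,(h(x,1)-\rho)_+\quad\text{for }\|x\|\ge1/s_0. \tag{5}$$

*Proof:* For (4), only the case $\rho<h(x,1)<\infty$ needs an argument. Shrink an optimal exact correction to norm $\rho$. It moves by $h(x,1)-\rho$, which bounds the residual as claimed. For (5), let an admissible $\alpha$ leave the residual vector $r$. Then $\alpha-U(x,1)^\dagger r$ is an exact correction, so $h(x,1)\le\rho+\|r\|/(a\langle x\rangle)$. ∎

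*Lemma 5.2:* Let $\|v\|=1$ and $|s|,|s_1|\le s_0$. Then

$$h(v,s)\le h(v,s_1)+C\|Z\|\,|s-s_1|. \tag{6}$$

Suppose that the norm is smooth, and let $\alpha$ attain $h(v,s_1)$. There is a vector $\lambda$, determined by $\alpha$ and $U(v,s_1)$, with $\|\lambda\|\ge c\,h(v,s_1)$ and

$$h(v,s)^2\le h(v,s_1)^2-2(s-s_1)\lambda^Ty(\alpha)+C\|Z\|^2(s-s_1)^2. \tag{7}$$

If $(v,s_1)$ is an STLS point and $|s_1|<s_0$, the linear term in (7) vanishes.

*Proof:* For any norm, an optimal $\alpha$ at $(v,s_1)$ satisfies $\|\alpha\|\le C\|Z\|$, and so $\|y(\alpha)\|\le C\|Z\|$. The vector

$$\alpha+\Delta,\qquad \Delta=(s-s_1)U(v,s)^\dagger y(\alpha),$$

is an exact correction at $(v,s)$. This proves (6).

Now let $\varphi=\|\cdot\|_B^2$ have a Lipschitz gradient. Optimality gives $\nabla\varphi(\alpha)=-2U(v,s_1)^T\lambda$ for a unique $\lambda$. Euler's identity $2\varphi(\alpha)=\nabla\varphi(\alpha)^T\alpha$ gives the lower bound on $\|\lambda\|$. We have

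$$\varphi(\alpha+\Delta)\le\varphi(\alpha)+\nabla\varphi(\alpha)^T\Delta+C\|\Delta\|^2.$$

Since $\|\nabla\varphi(\alpha)\|\le C\|Z\|$ and $U^\dagger$ is Lipschitz in $s$, replacing $U(v,s)^\dagger$ by $U(v,s_1)^\dagger$ in the linear term changes it by at most $C\|Z\|^2(s-s_1)^2$. This gives (7). At an STLS point, a nonzero linear term would give $h(v,s)<\mu$ for some nearby $s$, which is impossible. ∎

These lemmas also show that $\hat x$ exists almost surely. If $\mu>\rho$, the continuous function $J$ is coercive by (5). If $\mu<\rho$, then $J$ has a zero, by (6) in case the STLS point has $s=0$. The event $\mu=\rho$ meets each ray of $\mathcal D$ at most once and so has probability zero.

### B. The Two Coincidences

The next lemma extends the observation of Section IV-A to general structures.

*Lemma 5.3:* Let $\kappa=2b/a$, and suppose that $t=\|\hat x\|\ge2\kappa/s_0$. Then

$$\|x_{\rm STLS}\|\ge t/\kappa,\qquad |\mu-\rho|\le C(\|Z\|/t)^e, \tag{8}$$

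with $e$ as in Theorem 3.1.

*Proof:* Let $x^\circ$ be a finite STLS solution, if one exists. If $\mu\le\rho$, then $J(x^\circ)=0$, so $\|x^\circ\|\ge t$ by the minimum norm rule. If $\mu>\rho$, Lemma 5.1 gives

$$a\,t\,(\mu-\rho)\le J(\hat x)\le J(x^\circ)\le b\langle x^\circ\rangle(\mu-\rho).$$

Then $\langle x^\circ\rangle\ge2t/\kappa\ge4$, and hence $\|x^\circ\|\ge t/\kappa$. This proves the first claim.

Consequently there is an STLS point $(v^\circ,s^\circ)$ with $\|v^\circ\|=1$ and $|s^\circ|\le\kappa/t$. Put $s=2\kappa/t$, $x=v^\circ/s$ and $h_1=h(v^\circ,s)$. Note that $\|x\|<t$ and $\langle x\rangle\le t/\kappa$. We claim that

$$h_1>\rho,\qquad |\mu-\rho|\le h_1-\mu. \tag{9}$$

If $\mu\le\rho$, then $h_1>\rho$, because otherwise $x$ would be a minimizer smaller than $\hat x$. This gives (9). If $\mu>\rho$, then

$$a\,t\,(\mu-\rho)\le J(\hat x)\le J(x)\le\tfrac12\,a\,t\,(h_1-\rho),$$

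which again gives (9).

By (6), $h_1-\mu\le C\|Z\|/t$. For a smooth norm, (7) without its linear term gives

$$h_1-\mu=\frac{h_1^2-\mu^2}{h_1+\mu}\le\frac{C\|Z\|^2}{\rho\,t^2}.$$

Together with (9), these estimates prove (8). ∎

The first condition in (8) restricts only the direction of $Z$, and the second restricts its length along that direction. This is why their probabilities multiply.

*Proof of Theorem 3.1:* Write $Z=r\Omega$ with $\|\Omega\|=1$. Let $N=\dim\mathcal D$, and let $\sigma$ be the uniform measure on the unit sphere of $\mathcal D$. For every $\Omega$, $R$ and $\varepsilon$,

$$\int_0^R\mathbf 1\{|r\mu(\Omega)-\rho|\le\varepsilon\}\,r^{N-1}dr\le4R^N\varepsilon/\rho. \tag{10}$$

Indeed, for $\varepsilon\le\rho/2$ the integral is at most $R^N\log\frac{\rho+\varepsilon}{\rho-\varepsilon}$, and otherwise it is at most $R^N$.

The density of $Z$ is at most $Ce^{-cR^2}$ on the shell $R-1\le r\le R$. Applying (8) and (10) on each shell, with $\varepsilon=C(R/t)^e$, gives

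$$P(\|\hat x\|>t)\le C\,t^{-e}\,\sigma\{\|x_{\rm STLS}\|\ge t/\kappa\}\sum_{R=1}^\infty R^{N+e}\exp(-cR^2).$$

The series converges. The direction of a nondegenerate Gaussian vector has a density bounded above and below with respect to $\sigma$, so (1) follows. ∎

### C. The Tail of the STLS Estimate

*Proposition 5.4:* The bound $P(\|x_{\rm STLS}\|\ge t)\le C/t$ holds in each of the following cases:

1. the regression model under Assumption 1, with a smooth norm;
2. the linear prediction model, with an ellipsoidal norm;
3. the regression model with unstructured $A$ and all $y_i=0$, with any norm.

*Proof:* See Appendix A.

Theorem 3.1 and Proposition 5.4 together give all the upper bounds in Theorems 3.2 and 3.3.

## VI. Lower Bounds From the Geometry Near a Singularity

Scaling $Z$ and $\rho$ by the same factor leaves $\hat x$ unchanged, and the Gaussian density is bounded below on bounded sets. It therefore suffices to fix one small $\rho$ and to estimate the volume of a suitable bounded set of data. We use the standard transversality, constant rank and tubular neighborhood theorems [14].

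### A. Ellipsoidal Bounds

*Proposition 6.1:* Under Assumptions 1 and 2, with an ellipsoidal norm and for large $t$,

$$P(\mu<\rho,\ \|x_{\rm STLS}\|>t)\ge c\,t^{-1},\qquad P(\mu>\rho,\ \|\hat x\|>t)\ge c\,t^{-3}.$$

*Proof:* After a change of basis, the norm is Euclidean. The matrix $Z^\circ=[M\;\,y^\circ]$ of Assumption 2 has rank $n$. Its kernel is spanned by $(v^\circ,0)$, where $\|v^\circ\|=1$ and $Mv^\circ=0$.

Choose a complement of $\operatorname{span}\{Z_i\}$ in $\mathcal D$. For small $\xi$ in this complement, let $S_\xi$ be the set of small $\gamma\in\mathbb R^p$ for which $Z^\circ+\xi+\sum_i\gamma_iZ_i$ has rank $n$. Since $U(v^\circ,0)$ is onto, transversality shows that $S_\xi$ is a smooth manifold of codimension $m-n\ge1$, depending smoothly on $\xi$.

Write the kernel vector at $\gamma\in S_\xi$ as $(v(\gamma),-s(\gamma))$, with $v(\gamma)$ a unit vector near $v^\circ$. The function $s$ is smooth on $S_\xi$. Its differential is nonzero, because any small change of the kernel vector can be produced by a correction through $U^\dagger$.

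There is a constant $K$ such that, for $\gamma,\gamma'\in S_\xi$ and $\nu$ normal to $S_\xi$ at $\gamma$,

$$|\nu^T(\gamma'-\gamma)|\le K\|\nu\|\,\|\gamma'-\gamma\|^2,\qquad |s(\gamma')-s(\gamma)|\le K\|\gamma'-\gamma\|.$$

Fix $\rho\le1/(8K)$ so small that this local description is valid for $\|\gamma\|\le5\rho$. Consider the data

$$Z=Z^\circ+\xi+\sum_i(\gamma_i+\nu_i)Z_i,\qquad \gamma\in S_\xi,\quad\|\gamma\|\le\rho,\quad\|\nu\|\le2\rho, \tag{11}$$

with $\nu$ normal at $\gamma$ and $\xi$ in a sufficiently small ball. For small $\rho$, the triples $(\xi,\gamma,\nu)$ are tubular coordinates whose Jacobian is bounded below.

If a correction with $\|\alpha\|\le2\rho$ produces a matrix with a nontrivial kernel, then $\gamma'=\gamma+\nu+\alpha$ lies in $S_\xi$, and

$$\|\alpha\|^2=\|\gamma'-\gamma-\nu\|^2\ge\|\nu\|^2+\tfrac12\|\gamma'-\gamma\|^2. \tag{12}$$

Hence $\mu=\|\nu\|$, and $(v(\gamma),s(\gamma))$ is the only STLS point up to scaling. The data with $|s(\gamma)|\le\eta$ and $\|\nu\|<\rho$ have volume at least $c\eta$. This proves the first inequality.

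For the second, take $|s(\gamma)|\le\eta$ and $\rho<\|\nu\|<\rho+\eta^2$. These data have volume at least $c\eta^3$. Lemma 5.2 gives $h(v(\gamma),\eta)\le\rho+C\eta^2$. By (4),

$$J(\hat x)\le J(v(\gamma)/\eta)\le C\eta .$$

The system $Mx=y^\circ$ has no solution, and all admissible systems are close to it. Thus $J$ is bounded below by a positive constant on $\|x\|\le1/s_0$. For small $\eta$ it follows that $\hat s=1/\|\hat x\|<s_0$, and (5) gives $h(\hat x,1)\le\rho+C\eta\hat s$.

Apply (12) to a correction attaining $h(\hat x,1)$. The resulting $\gamma'$ satisfies $\|\gamma'-\gamma\|^2\le C\eta\hat s$ and $|s(\gamma')|=\hat s$. Therefore

$$\hat s\le\eta+C\sqrt{\eta\hat s},$$

which implies $\hat s\le C\eta$. Taking $\eta$ to be a small multiple of $1/t$ completes the proof. ∎

This completes the proof of Theorem 3.2.

### B. Polyhedral Bounds

For a polytope, we look for the corner of Section IV-B. Projecting $B$ along the tangent space of the singular matrices gives a polytope of dimension $m-n+1\ge2$. Two adjacent facets of this projection play the roles of the two sides of the box. One limits $s$ from above and the other limits it from below. Appendix B carries out this construction, taking the curvature of the singular set into account, and proves (3).

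## VII. Conclusion

For real Gaussian data with Toeplitz, Hankel or unstructured errors, an ellipsoidal bound raises the tail exponent from one for STLS to exactly three for minimum norm SLS-BDU. In the regression model, every smooth bound gives a finite MSE, whereas every polyhedral bound gives an infinite one. The geometry of the uncertainty set thus determines whether the MSE is available as a measure of performance.

The results concern global minimizers and a fixed $\rho$. They give exponents rather than constants, and the power tails may carry very little probability at high signal-to-noise ratio. We have not proved that (3) is sharp for Toeplitz or Hankel matrices. Complex data, and the tail exponent for polyhedral bounds in linear prediction, also remain open.

## Appendix A: Proof of Proposition 5.4

Put $\eta=1/t$, and assume that $\eta<s_0$. The event in question is a cone. It is therefore enough to show that its intersection with $\{\|Z\|\le1\}$ has volume at most $C\eta$. On this event, every STLS point with $\|v\|=1$ has $|s|\le\eta$.

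*Case 1:* Let $d(A)=\min_{\|v\|=1}h(v,0)$, attained at $v^*$ with correction $\alpha^*$. Let $\lambda$ be the corresponding vector of Lemma 5.2. These objects depend on $A$ but not on $y$.

Applying (7) at an STLS point, with $s=0$, gives $d^2\le\mu^2+C\eta^2$. Applying it at $(v^*,0)$, with $s=\pm\eta$, gives

$$\mu^2\le d^2-2\eta\,|\lambda^Ty(\alpha^*)|+C\eta^2 .$$

Hence $|\lambda^Ty(\alpha^*)|\le C\eta$. Since $\|\lambda\|\ge c\,d$, for fixed $A$ this confines $y$ to a slab of width $C\eta/d(A)$. It remains to show that $1/d$ is integrable on the unit ball of $\mathcal A$.

If $d(A)\le\varepsilon$, then $\|Av\|\le b\varepsilon$ for some unit vector $v$. For $\|A\|\le1$, it follows that $\|Av'\|\le(b+1)\varepsilon$ for some $v'$ in a fixed $\varepsilon$-net of the sphere with at most $C\varepsilon^{1-n}$ points. By Assumption 1, the map $A\mapsto Av'$ is onto $\mathbb R^m$, uniformly in $v'$. Each net point therefore contributes volume at most $C\varepsilon^m$. Thus $\{d\le\varepsilon\}$ has volume at most $C\varepsilon^{m-n+1}$. Since $m-n+1\ge2$, the function $1/d$ is integrable.

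*Case 2:* We use the fact that the optimal Hankel correction is a doubly filtered sequence; see De Moor [15]. A proof is included for completeness.

Identify vectors with the coefficient lists of binary forms, so that convolution $*$ is multiplication. Let $\zeta\in\mathbb R^{m+n}$ be the sample vector. Let $z$ be the unit vector proportional to $(v,-s)$ for an STLS point, and let $\alpha$ be its correction. Write $\Gamma$ for the Hankel matrix of $\gamma=\zeta+\alpha$, so that $\Gamma z=0$ and $\lambda^T\Gamma z'=\gamma^T(\lambda*z')$ for all $\lambda,z'$. The constraint is a submersion in $\alpha$, and the Lagrange conditions are

$$W^TW\alpha=\lambda*z,\qquad \Gamma^T\lambda=0 .$$

If the kernel of $\Gamma$ has dimension at least two, then $\alpha$ is optimal for every nonzero vector in that kernel. The form $W^TW\alpha$ then has infinitely many nonproportional divisors, so $\alpha=0$.

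Otherwise, the left kernel of $\Gamma$ has dimension $m-n$. It contains $z*u$ for every $u\in\mathbb R^{m-n}$, because

$$(z*u)^T\Gamma z'=(u*z')^T\Gamma z=0\quad\text{for all } z'.$$

These vectors fill the left kernel, so $\lambda=z*u$ for some $u$. In both situations,

$$\zeta=\gamma-(W^TW)^{-1}(z*z*u). \tag{13}$$

For each unit $z$, the sequences $\gamma$ with $\Gamma z=0$ form a space of dimension $n$. The triples $(z,\gamma,u)$ thus form a smooth vector bundle over the sphere, of total dimension $n+n+(m-n)=m+n$. If $\|Z\|\le1$, then $\gamma$ and $u$ are bounded, since $\|W\alpha\|\le\|W\zeta\|$ and $\|z*z*u\|\ge c\|u\|$.

The bounded part of the bundle with $|z_{n+1}|\le\eta$ has volume at most $C\eta$. The smooth map (13) has bounded Jacobian there, so its image also has volume at most $C\eta$.

*Case 3:* Fix $y\ne0$, and write $A=A^\perp+y\xi^T$ with $y^TA^\perp=0$. Choose an STLS point $(v,s_1)$ of $[A^\perp\;\,y]$ with $\|v\|=1$. For every correction matrix $E$,

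$$(A^\perp+E)v=s_1y\iff(A+E)v=(s_1+\xi^Tv)\,y .$$

The same equivalence holds for all pairs $(v,s_1)$, so $(v,s_1+\xi^Tv)$ is an STLS point of $[A\;\,y]$. The event therefore requires $|s_1+\xi^Tv|\le\eta$. For fixed $(A^\perp,y)$, this confines the orthonormal coordinate $y^TAv/\|y\|$ of $A$ to an interval of length at most $2\eta$. Fubini's theorem gives the bound. ∎

## Appendix B: Proof of the Lower Bound in Theorem 3.3

Let $L(\gamma)=\sum_i\gamma_iA_i$. In the regression model, $A=L(\beta)$ with $(\beta,y)$ a nondegenerate Gaussian vector in $\mathbb R^{p+m}$. We estimate volumes in these coordinates.

*1) Choice of the Base Point:* Let $\Sigma=\{\gamma:\operatorname{Rank}L(\gamma)<n\}$ and $k=m-n+1\ge2$. By Assumption 2, there are points $\gamma^\circ$ at which $M=L(\gamma^\circ)$ has rank $n-1$. Let $v^\circ$ be a unit null vector of $M$. By Assumption 1 and transversality, $\Sigma$ is a smooth manifold of codimension $k$ near $\gamma^\circ$, with normal space

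$$\{U(v^\circ,0)^T\lambda:\ M^T\lambda=0\}.$$

For a face $\Phi$ of $B$, let $D_\Phi$ be the linear space parallel to its affine hull. Among these points, choose $\gamma^\circ$ to maximize

$$\sum_\Phi\dim(T_{\gamma^\circ}\Sigma+D_\Phi).$$

Each term is lower semicontinuous, so each is constant on $\Sigma$ near $\gamma^\circ$. Put $T=T_{\gamma^\circ}\Sigma$.

Let $\Pi$ be the orthogonal projection onto $T^\perp$. Choose two facets of the $k$-dimensional polytope $\Pi B$ that meet in a face of dimension $k-2$. Their outer normals are linearly independent and have the form

$$\nu_j=U(v^\circ,0)^T\lambda_j,\qquad M^T\lambda_j=0,\qquad j=1,2.$$

Now choose $y^\circ$ with $\lambda_1^Ty^\circ=1$ and $\lambda_2^Ty^\circ=-1$. In particular, $y^\circ\notin\operatorname{Range}M$.

*2) Two Barrier Functions:* Let $\Phi_j$ be the face of $B$ on which $\nu_j^Tb$ is maximal, and put $D_j=D_{\Phi_j}$. Since $\Pi\Phi_j$ is a facet, $T+D_j=\nu_j^\perp$. By the choice of $\gamma^\circ$, the quotient map $\Sigma\to\mathbb R^p/D_j$ has constant rank and corank one near $\gamma^\circ$. Its local image is a smooth hypersurface.

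Pulling back a defining function of this hypersurface gives a smooth function $\psi_j$ near $\gamma^\circ$ such that

$$\psi_j=0\text{ on }\Sigma,\qquad\nabla\psi_j\perp D_j,\qquad\nabla\psi_j(\gamma^\circ)=\nu_j .$$

For sufficiently small balls $O$ around $\gamma^\circ$ and $O'$ around $y^\circ$, the following two properties hold.

(a) If $\gamma\in O$, $b\in\Phi_j$ and $b''\in B$, then $\nabla\psi_j(\gamma)^T(b''-b)\le0$.

Indeed, the linear functional $\nabla\psi_j(\gamma)^T$ is constant on $\Phi_j$. At the finitely many vertices outside $\Phi_j$, the inequality is strict for $\gamma=\gamma^\circ$ and remains so nearby.

(b) If $\gamma\in O$, $y'\in O'$ and $L(\gamma)v=sy'$, with $\|v\|=1$ and $v^Tv^\circ\ge0$, then

$$\psi_1(\gamma)=c_1s,\qquad\psi_2(\gamma)=-c_2s\qquad\text{for some }c_1,c_2\in[\tfrac12,2].$$

To see this, note that the kernel of $[M\;\,y^\circ]$ is spanned by $(v^\circ,0)$. Hence $(v,s)\to(v^\circ,0)$ as the balls shrink. The point $\gamma-sU(v,0)^\dagger y'$ lies in $\Sigma$, because its matrix annihilates $v$. The mean value theorem then gives $\psi_j(\gamma)=s(\lambda_j^Ty^\circ+o(1))$, which proves (b).

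*3) A Set of Volume $\eta^2$:* The projection of $\Phi_1\cap\Phi_2$ has dimension $k-2$. Choose $k-1$ points in $\Phi_1\cap\Phi_2$ and two points in the interior of $B$ so that all $k+1$ projections are affinely independent. These points span a $k$-simplex transversal to $T$.

Let $Q_\eta$ be the part of this simplex where the two interior vertices have total barycentric weight in $(0,\eta)$. It lies in the interior of $B$, is within distance $C\eta$ of $\Phi_1\cap\Phi_2$, and has $k$-dimensional volume at least $c\eta^2$.

Fix a small $\rho$, and consider the data

$$\beta=\gamma-\rho b',\qquad\gamma\in\Sigma,\quad b'\in Q_\eta,$$

with $\gamma$ and $y$ in small fixed neighborhoods of $\gamma^\circ$ and $y^\circ$. By transversality and the inverse function theorem, these data have volume at least $c\eta^2$. We choose $\rho$ and the neighborhoods so that all admissible corrected pairs lie in $O\times O'$.

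The correction $\rho b'$ makes the matrix singular and has norm less than $\rho$. Hence $\mu<\rho$ and $J(\hat x)=0$. Let $\rho b''$ be an admissible exact correction for $\hat x$. Write $\hat x=v/s$ with $\|v\|=1$ and $v^Tv^\circ\ge0$, and choose $b\in\Phi_1\cap\Phi_2$ within distance $C\eta$ of $b'$. By (a) and the mean value theorem,

$$\psi_j(\beta+\rho b'')\le\psi_j(\beta+\rho b)=\psi_j(\gamma+\rho(b-b'))\le C\eta,\qquad j=1,2.$$

By (b), the inequality for $j=1$ gives $s\le C\eta$, and the one for $j=2$ gives $-s\le C\eta$. Thus $\|\hat x\|\ge c/\eta$ with probability at least $c\eta^2$, which is (3). ∎
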